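# LEARNING FROM THE LAST PRECEDENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rule "expect what followed the most similar situation the last time" can be wrong with frequency 1 on a biased sequence of 0's and 1's. If a coin settles conflicts between equally similar situations, then a bias $\eta$ secures success with frequency $\exp(-\eta^{-C})$, and this is best possible except for the value of $C$. The Ehrenfeucht–Mycielski conjecture follows, with a rate of convergence.

## 1 Theorems and open problems

Suppose that the terms of a sequence $x=x_1x_2\dots$ of 0's and 1's are shown to us one at a time, and that after each term we must guess the next. Let $x[m,j]$ be the word of length $j$ ending at place $m$. Let $\alpha(n)$ be the largest $j$ such that $x[m,j]=x[n,j]$ for some $m$ with $j\le m<n$, and call these $m$ the *precedents* of $n$. The *rule M* guesses that $x_{n+1}=x_{m+1}$, where $m$ is the last precedent.

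This is the rule of Mycielski [7, Theorem 3], with pasts partitioned according to their last letters. By that theorem it learns every measurable function from independent samples. What can it do without any probabilistic assumption?

Ehrenfeucht and Mycielski [2] considered the sequence $010011010111\dots$ on which M is always wrong, and asked how random it is. Their *balance conjecture* says that its 1's have frequency $1/2$. Sutner [8] confined the limit points of this frequency to $[0.11,0.89]$, and Kieffer and Szpankowski [3] to $[1/4,3/4]$. Bounds for words of length two are given in [4].

The natural explanation of the conjecture would be a learning theorem: every bias lets M guess correctly with positive frequency. There is no such theorem.

**Theorem 1.** *There exists a sequence in which the 1's have a limiting frequency smaller than $1/2$, and on which only $o(N)$ of the first $N$ guesses of M are correct.*

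A small change of the rule removes this defect. Let the *rule C* follow the precedents when they all suggest the same letter, and toss a fair coin otherwise. Call $n$ a *hit* if $x_{m+1}=x_{n+1}$ for at least one precedent $m$, and let $H_N$ be the number of hits $n\le N$. Almost surely C makes at least $H_N/2-o(N)$ correct guesses. No rule that follows a precedent makes more than $H_N$.

Let $\mathrm{fr}_N(u)$ be the proportion of places $n\le N$ at which the word $u$ begins.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every sequence $x$, every word $u$ and every $N$,*

$$\bigl|\mathrm{fr}_N(u)-2^{-|u|}\bigr|\le C_u\left(\log\Bigl(2+\frac{N}{1+H_N}\Bigr)\right)^{-c},$$

*where $C_u$ depends only on $u$.*

Thus, if $\eta$ is small and the 1's have frequency $1/2-\eta$, then almost surely C succeeds with lower frequency at least $\exp(-\eta^{-C})$, with an absolute exponent $C$. The form of this bound cannot be improved.

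**Theorem 3.** *Let $\gamma=1/\log_2(3/2)=1.709\ldots$. There is $c>0$ such that for every small $\eta>0$ there exists a sequence in which the 1's have frequency $1/2-\eta$ and*

$$\limsup_{N\to\infty}H_N/N\le\exp(-c\eta^{-\gamma}).$$

In contrast to Theorem 1, a sequence on which M is wrong without exception must be normal.

**Theorem 4.** *There is $c>0$ such that in the Ehrenfeucht–Mycielski sequence, for every word $u$,*

$$\mathrm{fr}_N(u)=2^{-|u|}+O_u\bigl((\log\log N)^{-c}\bigr).$$

*In particular the balance conjecture is true.*

Theorems 1 and 3 will be proved in Section 3, Theorem 2 in Section 4 and Theorem 4 in Section 5.

The bias that we obtain in Theorem 1 is below $10^{-8}$, and we do not know *how large it can be*. Nor do we know *the best exponent of $\eta$* in Theorem 3. It would also be interesting to know *whether the error in Theorem 4 is $O(N^{-c})$*.

## 2 Polynomials and tables

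We identify the word $y_0\dots y_{d-1}$ with the polynomial $\sum y_sz^s$ over $\mathbb F_2$, and denote the set of these words by $V_d$. Put $D=1+z$. Let $\nu(y)$ be the exponent of $D$ in $y$, with $\nu(0)=\infty$.

**Proposition 1.** *Let $0\le j<d$.*

*(a) The words of $V_d$ with a given prefix of length $j$ represent each residue modulo $D^{d-j}$ exactly once.*

*(b) Let $\nu(y)=i<d-j$ and $y^+=y+z^jD^i$. Then $\nu(y^+)>i$, and the common prefix of $y$ and $y^+$ has length exactly $j$. Suppose that $y'\ne y,y^+$ has the same first $j$ letters, and that its common suffix with $y$ is at least as long as that of $y^+$. Then $y'$ differs from $y$ only among the letters $j,\dots,j+i$, and $\nu(y')<i$.*

PROOF. (a) holds since $z$ is invertible modulo $D^{d-j}$. In (b) we have $z^j\equiv1\pmod D$, so $\nu(y^+)>i$. Also $y'=y+z^jg$ with $\deg g\le i$ and $g\ne0,D^i$, so $\nu(g)<i$. □

A *bifix code* is a family of distinct words none of which is a prefix or a suffix of another. A *table of order $K$* is a list of lines, each consisting of $K$ words of lengths between $K$ and $27K$, such that for each $t$ the $t$-th words form a bifix code.

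Consider a letter of the $t$-th word of a line, where $t>1$, and let $v$ be the part of this word that precedes it. The *rivals* of the letter are the earlier lines whose $t$-th word begins with $v$. Its *nearest rivals* are those whose $(t-1)$-th word has the longest common suffix with the $(t-1)$-th word of the given line.

Suppose that for each large $K$ we have a table with $M_K$ lines, and that $M_j=O(M_K)$ for $j\le K+1$. We form a sequence $x$ by writing $K$ *sections* for each table in turn. A section is the table written line by line, with a marker $s_t$ of length $h=\lceil\sqrt K\rceil$ in front of every $t$-th word. Each section has its own markers.

The markers have density 0, and each section is negligible in comparison with the text before it. So limiting frequencies can be computed section by section.

**Proposition 2.** *The markers can be chosen so that, apart from a fraction $o(1)$ of each section, the precedents used to guess a letter that has a rival are exactly the corresponding places in its nearest rivals.*

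PROOF. If the letter has a rival, the longest match contains $s_t$. So each precedent comes from an earlier occurrence of $s_t$. If all these occurrences are markers of $t$-th words of the present section, the assertion follows from the bifix property. Call all other occurrences of $s_t$ *false*.

Given the earlier sections, choose the markers of the present one independently and uniformly. A false occurrence of $s_t$ at a given place has probability at most $2^{-h}$. This holds also if it overlaps a true one, since the equations then determine $s_t$ letter by letter. If the section has length $\ell$, the text up to its end has length $O(K^2\ell)$. So for some choice there are $O(K^32^{-h}\ell)$ false occurrences.

Fix a false occurrence and the length of $v$. This determines a place $m$. At most two times with precedent $m$ have a given value of $\alpha$. By the suffix property, in at most one line does the match contain the whole $(t-1)$-th word. Hence each false occurrence affects $O(K^2)$ letters, and $K^52^{-h}\to0$. □

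## 3 Counter-examples: proofs of Theorems 1 and 3

We begin with the simpler construction. The *weight* of a word is the number of its 1's.

PROOF OF THEOREM 3. Let $p=1/2-\eta$ and $q=(1-p)/p$, so that $q\le2^{8\eta}$. Let $l$ be the largest integer with $8\eta3^l\le2^{l-1}$, and put $r=2^l$. Then $r\asymp\eta^{-\gamma}$. Let $\theta_i$ be the sum of the weights of $D^0,\dots,D^{i-1}$. By Lucas' theorem $\theta_r=3^l$.

Let $B(m)$ be the set of words of $V_K$ of weight at most $pK+m$. List, by decreasing $\nu$, the words $y$ such that

$$y\in B\bigl(\theta_{\min(\nu(y),r)}\bigr).$$

For each of them write the line $y,y,\dots,y$.

If $y$ is listed, $\nu(y)=i<r$ and $j<K-r$, then $y+z^jD^i$ is listed earlier. By Proposition 1(b) it is the only nearest rival of the letter $y_j$, and it suggests the wrong letter.

It remains to count the lines with $\nu\ge r$. As $K\to\infty$ the ratio of consecutive binomial coefficients near $pK$ tends to $q$. Hence $|B(m)|/|B(0)|\to q^m$. The list lies between $B(0)$ and $B(3^l)$, so its mean weight is $pK+O(1)$, and Proposition 2 applies.

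The characters of $V_K$ that are trivial on the multiples of $D^r=1+z^r$ are $(-1)^{\sum_{s\in T}y_s}$, where $T$ is a union of residue classes modulo $r$. Unless $T$ is empty or full, pair $\lfloor K/r\rfloor$ places in $T$ with places outside $T$, and exchange the letters in the first pair where they differ. This involution preserves weight, reverses the sign of the character, and is defined on all but a fraction $o(1)$ of $B(3^l)$.

So the proportion of $B(3^l)$ with $\nu\ge r$ is at most $2^{1-r}+o(1)$. The proportion of such lines in the table is at most

$$2^{1-r}q^{3^l}+o(1)\le2^{1-r/2}+o(1).\qquad\square$$

For Theorem 1 we need the following finite object.

**Proposition 3.** *There are a finite linearly ordered set $\Omega$ and maps $W_0,W_1,\dots$ from $\Omega$ to words of lengths 25, 26 and 27 with these properties.*

*(i) The words $W_t(P)$, $P\in\Omega$, form a bifix code. This code depends only on $t$ modulo 4 and contains in total more 0's than 1's.*

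*For $t\ge1$ and a proper prefix $v$ of a word of this code, let $\Omega_v$ be the set of $P$ such that $W_t(P)$ begins with $v$. Call the letter after $v$ in $W_t(P)$ the next letter of $P$.*

*(ii) Let $P\in\Omega_v$ not be the first element of $\Omega_v$. Then exactly one earlier $P'\in\Omega_v$ maximizes the common suffix of $W_{t-1}(P')$ and $W_{t-1}(P)$, and its next letter differs from that of $P$.*

*(iii) The first and the last element of $\Omega_v$ have different next letters.*

PROOF OF THEOREM 1. Order the tuples $(P_1,\dots,P_K)\in\Omega^K$ lexicographically, with $P_K$ most significant. To each tuple assign the line whose $t$-th word is $W_t(P_1)\cdots W_t(P_K)$. By (i) this is a table, and the 1's of the resulting sequence have a limiting frequency below $1/2$.

Consider the letter that follows the prefix $v$ of $W_t(P_b)$, where $t>1$. Its rivals are the earlier tuples with $P'_i=P_i$ for $i<b$ and $P'_b\in\Omega_v$.

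If $P_b$ is not first in $\Omega_v$, the nearest rivals also have $P'_i=P_i$ for $i>b$. By (ii) there is only one, and it suggests the wrong letter.

If $P_b$ is first in $\Omega_v$, every rival differs from our tuple beyond the coordinate $b$. Then neither being earlier nor the length of the common suffix depends on $P'_b$. So in the last nearest rival $P'_b$ is the last element of $\Omega_v$. By (iii) it suggests the wrong letter.

A rival exists unless $P_{b+1},\dots,P_K$ all equal the first element of $\Omega$. So letters without rivals, together with the first words of the lines, form a fraction $O(1/K)$ of the table. Proposition 2 finishes the proof. □

PROOF OF PROPOSITION 3. Each code will arise from $V_{26}$ by replacing four words $0w,1w,w0,w1$ with the five words $w$ and $awb$, where $a,b\in\{0,1\}$. This is the classical internal transformation of bifix codes (see [1]). For the code $V_{26}$ itself, Proposition 1 gives an order satisfying (ii) and (iii). We will repair the damage done by the transformation by moving a few points around a cycle.

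Put

$$y^*=z^{26}+D^{26}=1+z^2+z^8+z^{10}+z^{16}+z^{18}+z^{24},\qquad\nu^*(y)=\nu(y+y^*).$$

A word has *type* $F,E,L$ or $S$ if its residue modulo $D^2$ is $0,z,1$ or $1+z$, respectively. These cases mean $\nu\ge2$, $\nu^*=1$, $\nu^*\ge2$ and $\nu=1$.

**1° Linear maps.** For $y\in V_{26}$ let $P_0,P_1,P_2$ be the sums in $\mathbb F_2$ of its first 2, 10 and 18 letters. Let $Q_0,Q_1,Q_2$ be the sums of its last 2, 10 and 18 letters. Let $R$ be the sum of the $y_s$ with $s\not\equiv0,1\pmod 8$. Put $\xi=(z^2+z^3)(1+z^{16})$ and

$$\begin{aligned}
\rho y&=y+z^2D^7(P_0+P_1z^8+P_2z^{16})+Rz^{24}D,\\
\lambda y&=y+D^7(Q_2+Q_1z^8+Q_0z^{16})+RD,\\
Gy&=y+y_{10}\xi,\qquad y^\circ=y+y_{10}(z^{18}+z^{19}).
\end{aligned}$$

Since $D^7=1+z+\dots+z^7$, none of these maps changes the seven sums. The map $y\mapsto(\rho y)^\circ$ changes each letter by a function of earlier letters, so it preserves lengths of common prefixes. Similarly $u^\circ\mapsto\lambda Gu$ preserves lengths of common suffixes.

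We claim that $\Theta=\lambda G\rho$ preserves $\nu$ and $\nu^*$. We have

$$\begin{aligned}
\Theta y+y={}&D^7\bigl[(z^2P_0+Q_2)+(z^2P_1+Q_1)z^8+(z^2P_2+Q_0)z^{16}\bigr]\\
&+RD(1+z^{24})+(y_{10}+P_1)\xi ,
\end{aligned}$$

which is always divisible by $D^7$.

Let $y=D^n$ with $7\le n\le25$. Then $R=0$, and the sum of the first $j$ letters is $\binom{n-1}{j-1}$. The last term above is divisible by $D^{17}$ and vanishes for $n\ge17$. The first term vanishes for odd $n$, and for even $n$ it is as follows.

| $n$ | 8 | 10, 12, 14 | 16 | 18, 20, 22 | 24 |
|---|---|---|---|---|---|
| first term | $D^9$ | $z^2D^{15}$ | $D^{17}$ | $z^2D^{23}$ | $D^{25}$ |

So $\nu(\Theta D^n+D^n)>n$ for all $n$, and $\Theta$ preserves $\nu$. For $y=y^*$ all seven sums and $y_{10}$ equal 1, which gives $\Theta y^*=y^*$. This proves the claim.

**2° Squares.** For $m\in\{z^2+z^4,\ z^{18}+z^{20}\}$ and $\epsilon,\delta\in\mathbb F_2$, the *square* $(m,\epsilon,\delta)$ consists of the 16 words whose letters $2,\dots,23$ are those of

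$$m+\epsilon(z^2+\dots+z^{23})+\delta\xi .$$

Words in these eight squares are *special*, and all others are *ordinary*. Words in different squares differ in at least four letters. The special words of type $F$ are congruent to $z^2+z^4$ modulo $D^7$, so they have $\nu=2$. Those of type $L$ are congruent to $1+z^2+z^4$, so they have $\nu^*=4$.

Write $\oplus$ for binary addition without carry. We place a word $u$ of the square in row $(u_0\oplus\epsilon)+2(u_1\oplus\epsilon)$ and in column $u_{25}+2u_{24}$. Every row and every column has two *halves*, the entries $0,1$ and the entries $2,3$. The halves of a row have types $\{F,E\}$ and $\{S,L\}$. The halves of a column have types $\{F,L\}$ and $\{S,E\}$.

On special words, $\rho$ complements the letters $2,\dots,25$ when $u_0\ne u_1$, and $\lambda$ complements the letters $0,\dots,23$ when $u_{24}\ne u_{25}$. Thus $\rho,\lambda,G$ permute the special words and preserve their types and $m$. Moreover $\rho$ maps rows to rows, and $\lambda G$ maps columns to columns.

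On the letters $2,\dots,25$, the map $\rho\lambda$ exchanges the last two and then, for types $E$ and $L$, complements all of them. The type and the last two letters determine the row. So, if $u$ is in column $j$ of $(m,\epsilon,\delta)$, the position of $\rho\lambda Gu$ is given by

$$\begin{array}{c|cccc}
\text{type of }u&F&E&L&S\\ \hline
\text{row}&j&j\oplus1&j\oplus2&j\oplus3\\
\text{new }\epsilon&\epsilon&\epsilon+1&\epsilon+1&\epsilon\\
\text{new }\delta&\delta+\epsilon&\delta+\epsilon&\delta+\epsilon&\delta+\epsilon
\end{array}\tag{1}$$

Complementing all 26 letters keeps the row number, changes $\epsilon$ and turns type $E$ into type $L$. It commutes with $\rho$.

**3° Points and their order.** The set $\Omega$ has $2^{26}+1$ points, two of which are *extra*. At each time the other points have distinct *names* in $V_{26}$, and one special name of type $E$ is vacant. An extra point has a *right name*, which is special of type $L$, and a *left name*, which is the complement of its right name. For any other point both terms mean its name.

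Names will change with time, but an ordinary name will only be replaced by its image under $\Theta$. Each non-extra point with a special name carries a permanent *mark* from 1 to 9. So we may fix the following order, breaking ties arbitrarily:

- ordinary names with $\nu\ge2$, by decreasing $\nu$;
- marks 1, 2, 3;
- ordinary names with $\nu=1$;
- marks 4, 5;
- ordinary names with $1\le\nu^*\le4$, by increasing $\nu^*$;
- marks 6, 7, 8, 9;
- the extra points;
- ordinary names with $\nu^*\ge5$, by increasing $\nu^*$.

**4° One step of time.** At time $t$, put the point with right name $y$ into the cell $\rho y\in V_{26}$. In some squares we then rearrange each row, keeping the points of each half together, so that the marks form one of the arrays

$$X=\begin{pmatrix}*&5&1&7\\ *&4&6&3\\8&3&5&9\\2&9&6&1\end{pmatrix},\qquad
Y=\begin{pmatrix}2&5&3&6\\ *&*&9&5\\1&7&4&8\\9&3&6&1\end{pmatrix},$$

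$$I=\begin{pmatrix}1&8&9&4\\8&4&1&7\\4&9&6&1\\6&1&4&7\end{pmatrix},\qquad
J=\begin{pmatrix}4&9&1&8\\6&1&7&4\\1&7&4&8\\9&4&6&1\end{pmatrix}.$$

The starred cells of $X$ hold the marks 7 and 8, in this order, each together with an extra point. The starred cells of $Y$ together hold just one point, of mark 3.

For $m=z^2+z^4$ we use the schedule below, in which a dash means no rearrangement. For the other $m$ we use it one step later. Thus at each time there is exactly one $X$ and one $Y$, with different values of $m$.

| $t\bmod4$ | $(\epsilon,\delta)=(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| 0 | $X$ | – | $I$ | – |
| 1 | – | $J$ | $Y$ | – |
| 2 | – | $I$ | – | $X$ |
| 3 | $Y$ | – | – | $J$ |

Label each cell $u$ with the word $u^\circ+\omega$. Here $\omega\in V_{26}$ is chosen so that, for some word $w=w_0\dots w_{24}$, the starred cells of $X$ get the labels $0w,1w$ and those of $Y$ get $w0,w1$, in some order. If $u$ and $u'$ are starred cells of $X$ and $Y$, such an $\omega$ exists exactly when

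$$w_{s-1}+w_s=(u^\circ+u'^\circ)_s\qquad(1\le s\le24).$$

There are two complementary solutions $w$. We take the one with more 0's than 1's.

Now we define $W_t$. A point in an unstarred cell gets the label of the cell. The point in the starred cells of $Y$ gets $w$. The two points in the cell labelled $aw$ get $aw0$ and $aw1$. We choose their last letters so that the word of mark 7 ends with the label of the starred cell in column 0 of $Y$, and the word of mark 8 with that in column 1.

These words form a bifix code, whose excess of 0's over 1's equals that of $w$. So (i) holds.

Next we reseat these five points according to their suffixes. The point with word $w$ goes to a starred cell of $X$, and the other starred cell stays vacant. The point with word $awb$ goes to the cell of $Y$ labelled $wb$.

In each rearranged square we then permute each column, keeping halves together, so that its smallest mark is in the cell of type $F$ and its second smallest in the cell of type $S$. An extra point moves with the point sharing its cell. Finally, a point in the cell $u$ gets the left name $\lambda Gu$ for time $t+1$.

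We must check that this process can continue. The next table lists, for rows $0,1,2,3$, the pairs of marks of types $(F,S)$ and $(E,L)$. The entries "in" are read from the rows of the array. The entries "out" are their next positions, read from its columns by (1).

| | $(F,S)$ in | $(E,L)$ in | $(F,S)$ out | $(E,L)$ out |
|---|---|---|---|---|
| $X$ | 15, 34, 35, 12 | 77, 68, 89, 69 | 23, 35, 14, 13 | 56, ∅9, 78, 69 |
| $Y$ | 23, 35, 14, 13 | 56, ∅9, 78, 69 | 15, 34, 35, 12 | 89, 78, 69, 67 |
| $I$ | 14, 14, 14, 14 | 89, 78, 69, 67 | 14, 14, 14, 14 | 89, 67, 78, 69 |
| $J$ | 14, 14, 14, 14 | 89, 67, 78, 69 | 14, 14, 14, 14 | 77, 68, 89, 69 |

A square with a dash passes its pairs on with rows 1 and 2 exchanged, so two dashes cancel. By (1) and the schedule, the $(E,L)$ pairs travel through $X,Y,I,J$ and back to $X$. The $(F,S)$ pairs travel through $Y$, $X$, two dashes and back to $Y$. All remaining pairs are given the marks 14 and 69. The extra points go from columns $0,1$ of $Y$ to the cells of type $L$ in rows $1,0$ of the next $X$.

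So, if we distribute the marks at time 0 in this way, the process continues for ever. By 1°, lengths of common prefixes of the words $W_t$ are those of the right names at time $t$. Lengths of common suffixes of the words $W_{t-1}$ are those of the left names at time $t$. We may therefore verify (ii) and (iii) on names.

**5° Verification.** The arrays show three facts.

- Type $F$ carries marks from 1 to 3, type $S$ from 2 to 5, type $E$ at least 5, and type $L$ at least 6.
- In each row and each column the mark of $F$ is less than that of $S$, which is less than those of $E$ and $L$.
- In each row without an extra point the mark of $L$ is strictly the largest.

These facts hold also in squares with a dash, where the $F$ of row $i$ shares a column with the $S$ of row $i\oplus3$. They imply the following for non-extra points.

(∗) *If $\nu(y)>\nu(y')$, and $y,y'$ differ only within $\nu(y)+1$ consecutive letters, then the point named $y$ precedes the point named $y'$.*

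Indeed, unless both names are special, this is clear from the order. If both are special, they differ within three consecutive letters, so they lie in one row or one column.

Let $P$ be an extra point with right name $y$. For $0\le j\le26$ let $y^{(j)}=y+(z^j+z^{26})/D$, which is $y$ with all but its first $j$ letters complemented. None of these names is vacant, because special words with different $m$ do not differ by a terminal segment.

All the points named $y^{(j)}$ precede $P$. For odd $j$ they have even weight. For even $j$, the expansion of $(z^j+z^{26})/D$ in powers of $D$ has only odd powers, so $\nu^*(y^{(j)})\le4$.

Let $j=|v|$. The case $j=26$ of (ii) and (iii) is trivial, since $\Omega_v$ then has two points with different next letters. So let $j\le25$.

For the extra point $P$, the point named $y^{(j)}$ is the one required in (ii). It is the only non-extra point of $\Omega_v$ whose common suffix with $P$ has length at least $26-j$. The left name of the other extra point ends in a different letter.

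For a non-extra point with $\nu<26-j$, (ii) follows from Proposition 1(b) and (∗), once we see that an earlier extra point $P$ cannot compete. A non-extra point later than $P$ has $\nu=0$. So $P$ could compete only by a common suffix of length at least $25-j$. But then that point would be named $y^{(j)}$ or $y^{(j+1)}$, and would precede $P$.

There remains the unique point of $\Omega_v$ with $\nu\ge26-j$. It is the first, since every other point has an earlier one in $\Omega_v$. This proves (ii).

The last point of $\Omega_v$ has as its right name the unique name in this class with $\nu^*\ge26-j$. This is clear from the order if $j\le21$, or if the class contains no special name. Otherwise its special names lie in a single row, since every special row contains a word with $\nu^*=4$. The assertion then follows from the three facts and the order.

By Proposition 1(a), the right names of the first and the last point therefore differ by $z^j(z^{26-j}+D^{26-j})$. The coefficient of $z^j$ in this polynomial is 1, which proves (iii). □

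## 4 Proof of Theorem 2

We will show that, when hits are rare, the sequence contains many sets of polynomials closed under the operations of Proposition 1(b), and that such sets are large.

Below, $H$ denotes entropy in bits and $\mathrm{KL}$ denotes relative entropy with natural logarithms. The letter $\kappa$ denotes a small positive absolute constant, which may change from one proposition to the next.

**Proposition 4.** *Let $r=4^l$, and let $I\subseteq\{1,\dots,r\}$ have at least $r/2$ elements. Let $y$ be a random element of $\mathbb F_2[z]/(z^r)$ with law $\mu$. Suppose that*

$$\mathbb Ef(y+z^sD^i)\le256\,\mathbb Ef(y)+1/r\tag{2}$$

*for all $i\in I$, all $0\le s<r$ and all $f$ with values in $[0,1]$. Then $H(\mu)\ge r-O(r^{1-\kappa})$.*

PROOF. Let $p_t(y)=\mu(y_t\mid y_0,\dots,y_{t-1})$, with the value $1/2$ after a prefix of probability 0. We first show that for $g=z^sD^i$, $i\in I$,

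$$\sum_t\mathbb E\bigl(p_t(y)-p_t(y+g)\bigr)^2=O(1).\tag{3}$$

Let $\mu'$ be the law of $y+g$. Its conditional probabilities are $p'_t(y)=p_t(y+g)$. By (2), applied to translates of $f$, we have $\mu\le256\mu'+\pi/r$ for some probability $\pi$. Let $\mu''$ be the right side, normalized, and let $p''_t$ be its conditional probabilities.

Then $\mathrm{KL}(\mu\|\mu'')\le\log257$ and $\mathrm{KL}(\mu'\|\mu'')\le1$. By the chain rule and Pinsker's inequality, both $\sum\mathbb E_\mu(p_t-p''_t)^2$ and $\sum\mathbb E_{\mu'}(p'_t-p''_t)^2$ are bounded. The second sum has $r$ terms, so it stays bounded when $\mathbb E_{\mu'}$ is replaced by $\mathbb E_\mu$. This gives (3).

Fix $t\ge2^l$. For $u<2^l$ and $j\le l$ put

$$\varphi(u,i)=\frac1r+\mathbb E\bigl(p_t(y)-p_t(y+z^{t-u}D^i)\bigr)^2,\qquad\Phi_j(i)=\sum_{u<2^j}\varphi(u,i).$$

Since $D^{2^j}=1+z^{2^j}$, the number $\Phi_j(i)$ depends only on $i$ modulo $2^j$. Also $\Phi_0\ge b_t$, where $b_t=\mathbb E(2p_t-1)^2$.

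Let $j<l$ and $u<2^j$, and let $i,i'\in I$ satisfy $i'\equiv i+2^j\pmod{2^{j+1}}$. Then

$$z^{t-u}D^i\equiv z^{t-u-2^j}D^i+z^{t-u-2^j}D^{i'}\pmod{z^{t+1}}.$$

By $(a+b)^2\le2a^2+2b^2$ and (2),

$$\varphi(u,i)\le512\bigl(\varphi(u+2^j,i)+\varphi(u+2^j,i')\bigr).$$

We sum this over $u$. It follows that, whenever both halves of a residue class modulo $2^j$ meet $I$, we have $\Phi_{j+1}\ge(1+2^{-10})\Phi_j$ on at least one of them. In all cases $\Phi_{j+1}\ge\Phi_j$.

Choose $i$ uniformly from $I$. Let $q_j$ be the smaller of the two conditional probabilities of its $j$-th binary digit, given the lower digits. The residue of $i$ modulo $2^l$ has entropy at least $l-1$. The binary entropy of $q$ is at most $2\sqrt q\le\frac12+2q$. Hence $\sum_{j<l}\mathbb E_iq_j\ge l/4-1/2$, and

$$\mathbb E_i\log(\Phi_l/\Phi_0)\ge(l/4-1/2)\log(1+2^{-10}).$$

By Jensen's inequality $b_t=O(r^{-\kappa}\,\mathbb E_i\Phi_l)$.

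By (3), for each $i\in I$ the sum of $\Phi_l(i)$ over all $t\ge2^l$ is $O(r)$. Therefore $\sum_tb_t\le\sqrt r+O(r^{1-\kappa})$. Finally $H(y_t\mid y_0,\dots,y_{t-1})\ge1-b_t$. □

Call $A\subseteq V_d$ *closed* if $y+z^sD^{\nu(y)}\in A$ whenever $y\in A$ and $0\le s<d-\nu(y)$. Put $A_i=\{y\in A:\nu(y)=i\}$.

**Proposition 5.** *If $A$ is closed and non-empty, $k<d$ and $|A_k|\ge|A|/d^2$, then*

$$\log_2|A_k|\ge d-k-O(d^{1-\kappa}).$$

PROOF. Discard the elements with $\nu<k$ and divide the others by $D^k$. So we may suppose that $A$ is closed in $V_n$, where $n=d-k$, and that $|A_0|\ge|A|/d^2$. We may also suppose that $d$ is large. Let $r\asymp d^{1/8}$ be a power of 4.

Split $A_i$ into $A_{i,0}$ and $A_{i,1}$ according to the coefficient of $D^{i+1}$ in the expansion in powers of $D$. A superscript $P$ will denote the elements with the prefix $P$, where always $|P|\le n-r-5$. Write $a_i=|A_i^P|$.

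Since $z^s=1+sD+\binom s2D^2+\cdots$, for $i\le r$ we have

$$A_{i,e}^P+z^sD^i\subseteq A_{i+1}^P\qquad\text{if }|P|\le s<n-i\text{ and }s\not\equiv e\pmod2,\tag{4}$$

$$|A_{i+1,e}^P|\ge a_i/4\qquad(e=0,1).\tag{5}$$

For (5), take a quarter of $A_i^P$ on which the coefficients of $D^{i+1}$ and $D^{i+2}$ are constant. Four consecutive values of $s$ give all pairs $(s,\binom s2)$ modulo 2, so one of them maps this quarter into $A^P_{i+1,e}$.

Let $\mu$ be uniform on $A_0$. Let $\mu_B$ be uniform on $B$, where $B$ is one of the sets $A_{i,e}$ with $1\le i\le r+1$. By (5), every prefix satisfies $\mu(P)\le4^{r+1}d^2\mu_B(P)$.

Cut the first $n-r-5$ places into windows of length $r$, dropping the remainder. Let $\mu^P$ and $\mu_B^P$ be the laws of a window given the prefix $P$ before it. By the chain rule,

$$\sum_{\text{windows}}\mathbb E_\mu\sum_B\mathrm{KL}(\mu^P\|\mu_B^P)=O(r^2).$$

Call $P$ *good* if the inner sum is at most $r^{-3}$ and $|A^P|\le d^3a_0$. The second condition fails with probability at most $1/d$. So the expected number of windows whose prefix is not good is $O(r^5)$.

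Let $P$ be good. By (5) the ratios $a_{i+1}/a_{i-1}$, $1\le i\le r$, are at least $1/4$. Their product is at most $2d^6\le2^r$. So at least half of them are at most 64. Let $I$ be the set of these $i$.

For $i\in I$, (5) gives $|A_{i+1}^P|\le256|A_{i,e}^P|$ for both values of $e$. By Pinsker's inequality, the laws of the window in $A^P_{i,e}$ and in $A^P_{i+1}$ are within $r^{-3/2}$ of $\mu^P$ in total variation. So (4) implies (2) for $\mu^P$, because $257r^{-3/2}\le1/r$.

Proposition 4 and the chain rule now give

$$\log_2|A_0|=H(\mu)\ge n-O(r^6)-O(dr^{-\kappa}).\qquad\square$$

PROOF OF THEOREM 2. Put $U=1+H_N$ and $d=\lfloor\frac14\log_2(N/U)\rfloor$. We may suppose that $d$ is large.

At a hit $\alpha(n+1)=\alpha(n)+1$, and otherwise $\alpha(n+1)\le\alpha(n)$. So up to time $N+1$ both $\alpha$ and its total decrease are less than $U$.

**1° Regular words.** If $n\le N$ is not a hit, the word $w=x[n,\alpha(n)]$ is followed at time $n$ by a second letter for the first time. Thus different such $n$ give different words. Call these words *regular*, except those that are initial segments of $x$.

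At most $N$ words are followed by both letters in $x_1\dots x_{N+1}$, since they are the branching nodes of the tree of its suffixes. So at most $2U$ of these branching words are not regular. A suffix of a branching word is branching.

Let $w$ be a non-empty word occurring in $x$. Put $e(w)=0$ if the first occurrence of $w$ extends the first occurrence of $w$ without its last letter, and $e(w)=1$ otherwise. Define $e'(w)$ in the same way with the first letter.

If $w$ is regular, let its first occurrence lie in $a_0wb_0$. Its occurrence at the time $n$ above lies in $a_1wb_1$, with $a_1\ne a_0$ and $b_1\ne b_0$, and is the first occurrence both of $a_1w$ and of $wb_1$. Hence, whenever $awb$ occurs,

$$e(awb)=e'(awb)=e'(aw)+e(wb)\pmod2.\tag{6}$$

This is the three-dot relation familiar from Ledrappier [5].

Call $m\le N$ *bad* if $m\in\{1,N\}$, or $\alpha(m+1)\ne\alpha(m)$, or some $x[m,j]$ with $\alpha(m)-d\le j\le\alpha(m)$ is not regular. A word has fewer than $2^{d+1}$ extensions to the left by at most $d$ letters. So there are $O(2^dU)$ bad times.

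**2° Fibres.** Fix $J_0\in\{1,\dots,d\}$. For a word $v$ of length $J\in\{J_0,J_0+d,\dots\}$, its *fibre* is

$$\{n\le N:\ x[n,J]=v,\ \ J\le\alpha(n)<J+d\}.$$

We call $\alpha(n)-J$ the *level* of $n$. The word $x[n,\alpha(n)+1]$ occurs for the first time at $n$. So each fibre has at most $2^{d+1}$ elements, and the fibres partition all but $2^{d+1}$ of the times.

Discard a fibre if it has an element within $d+1$ of a bad time. Discard it also if $v$ ends at some $n'$ with $\alpha(n')\ge J+d>\alpha(n'+s)$, where $0\le s<d$ and $n'+s\le N$. The bound on the total decrease of $\alpha$ shows that the latter happens for at most $dU$ fibres. Altogether we lose $O(d4^dU)=O(N/d)$ times.

Let $n$ have level $k$ in a remaining fibre, and put $e_j(m)=e(x[m+1,j+1])$. By (6), for $|m-n|\le d$,

$$e_{j+1}(m)=e_j(m)+e_j(m-1)\quad(J\le j<J+k),\qquad e_{J+k}(m)=1.$$

So $Y_n(s)=e_J(n+s)$ agrees for $|s|\le d$ with a polynomial sequence of degree $k$, that is, a sequence over $\mathbb F_2$ whose $k$-th difference is 1. We extend $Y_n$ accordingly. Then

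$$\sum_{s\ge0}Y_n(s)z^s=y_n/D^d,\qquad y_n\in V_d,\qquad\nu(y_n)=d-1-k.$$

By (6), the values $Y_n(-1),\dots,Y_n(-k-1)$ are also values of $e'$. They determine successively the $k+1$ letters before $v$, and hence they determine $n$. So $n\mapsto y_n$ is one-to-one on the fibre.

The $k$ letters after $n$ determine $Y_n(0),\dots,Y_n(k-1)$, and hence $Y_n$. So different elements of level $k$ in the fibre are followed by different words of length $k$.

**3° Closure.** We claim that the polynomials $y_n$ of a remaining fibre, together with 0, form a closed set.

Let $n$ have level $k$, and let $0\le s\le k$. Let $Z$ be the polynomial sequence of degree less than $k$ that agrees with $Y_n$ at $s-k,\dots,s-1$ (so $Z=0$ if $k=0$). The sequence $Y_n+Z$ has generating function $z^s/D^{k+1}$. So we must show that $Z=0$, or $Z=Y_{n'}$ for some $n'$ in the fibre.

The $k$ values just used are the values of $e$ on the factors of length $J+1$ of $w=x[n+s,J+k]$. Let the first occurrence of $w$ end at $n'+s$. Then $v$ ends at $n'$, and $\alpha(n'+s)<J+k$. Since the fibre was not discarded, $\alpha(n')<J+d$.

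If $\alpha(n')\ge J$, then $n'$ is in the fibre. Its level is less than $k$, because $\alpha$ is constant near $n'$. Thus $Y_{n'}=Z$.

If $\alpha(n')<J$, then $n'$ is the first occurrence of $v$. Every factor of $w$ containing this copy of $v$ also occurs there for the first time. So $e=e'=0$ on all such factors longer than $v$. Thus each difference of $Z$ of order $0,\dots,k-1$ has a zero, which forces $Z=0$. The claim follows.

**4° Counting.** By Proposition 5, all but a fraction $2/d$ of each remaining fibre lies in levels $k$ that have at least $2^{k-O(d^{1-\kappa})}$ elements.

Put $\varepsilon=d^{-\kappa/4}$ and $k_0=\lceil\varepsilon d\rceil$. By averaging, we can choose $J_0$ so that only $O(\varepsilon N)$ times have level less than $k_0$.

Call a word of length $k_0$ *atypical* if the frequency of $u$ in it differs from $2^{-|u|}$ by more than $\varepsilon$. By the bounded differences inequality, the proportion of such words is at most $2\exp(-c_ud^{1-3\kappa/4})$, with $c_u>0$.

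In each of the large levels with $k\ge k_0$ the continuations of length $k$ are distinct. So only a fraction $O_u(1/d)$ of them begin with an atypical word. Thus $x_{n+1}\dots x_{n+k_0}$ is atypical for only $O_u(\varepsilon N)$ times $n\le N$. Averaging over $n$ gives $|\mathrm{fr}_N(u)-2^{-|u|}|=O_u(\varepsilon)$. □

## 5 Proof of Theorem 4

By Theorem 2 it suffices to show that $H_N=O(N/\log N)$. We use closed walks in de Bruijn graphs, following the approach of McConnell and Sutner (see [6], [8]). An $o(N)$ bound of a similar kind is stated in [3].

PROOF OF THEOREM 4. The first two occurrences of any word are followed by different letters, since at the second occurrence the first is the only precedent.

For $n>j$ regard $x[n,j+1]$ as an edge from $x[n-1,j]$ to $x[n,j]$. This edge is new exactly when $\alpha(n)\le j$. Call a maximal interval of such times a *$j$-run*. The hits with $\alpha=j$ are exactly the ends of $j$-runs.

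Every $j$-run is a closed walk. Indeed, suppose that this holds for the earlier runs, and that the present run has reached a vertex other than its starting point. Then that vertex has one more used incoming edge than used outgoing edges. So at most one of its outgoing edges is used. Hence the vertex has been left at most once before, and the next edge is new.

Let $j\ge1$, and consider a $j$-run other than the first. Delete the $(j-1)$-runs that it contains. The words $x[n,j]$ at the remaining times, which are those with $\alpha(n)=j$, form a closed walk on the words of length $j-1$. If there are $p$ such times, the final word $x[n,j]$ of the run therefore has period $p$.

Fewer than $2^{\ell+1}$ words of length $j$ have a period at most $\ell$, and each word ends at most two $j$-runs. So, with $k=\max_{n\le N}\alpha(n)$,

$$H_N\le N/\ell+(k+1)(2^{\ell+2}+1).\tag{7}$$

It remains to bound $k$. Let the first $j$-run end at $t_j$. Since it is closed, $x_1\dots x_j$ ends there. The time $t_j+1$ is the first at which a word of length $j+1$ is repeated. It has just one precedent, so it is not a hit, and $t_{j+1}>t_j+1$.

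Thus $x_1\dots x_j$ ends at the two different places $t_j$ and $t_{j+1}-1$. Their distance is at least the least period $p$ of this word. If $2p<j$, the first two occurrences of the primitive word $x_1\dots x_p$ would be followed by the same letter. So $t_{j+1}-t_j\ge j/2$, and $k=O(\sqrt N)$.

Taking $\ell=\lfloor\frac14\log_2N\rfloor$ in (7) gives $H_N=O(N/\log N)$. □
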